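# The Limits of Intersecting Uncertainty Sets in Multi-Source Double-Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source double-weighting learns a minimax risk classifier over an intersection of uncertainty sets, one for each training source. We determine how much such intersections can learn. We consider binary classification with 0-1-loss, $m$ bounded features, $S$ independent sources under covariate shift with known marginals, and sets that contain the test distribution with probability at least $1-\delta\ge 7/8$.

For atomless marginals and $S\le m/\delta$, the best accuracy of any per-source intersection is, up to absolute constants, the accuracy provided by the best mixture of the sources. In particular, $S$ sources with $n$ samples each are worth at most a constant times $n$ test samples. We then allow each set to use the labels of $k$ sources, and obtain the optimal accuracy for every shift and every $k$ up to factors polylogarithmic in $mS/\delta$. The answer follows a square law: sets that use $k$ sources can be worth about $k^2$ of them. For unshifted sources, fixed $m,\delta$, and $n\ge\log(1+S)$, the effective sample size is of order exactly $nk^2\log(1+S/k^2)$. Pooled accuracy is then attainable if and only if $k$ is at least of order $\sqrt S$.

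## 1 Introduction

Training data often come from several sources whose distributions differ from that at test. A common way to combine them is to turn each source into a set of plausible test distributions and to minimize the worst-case risk over the intersection. The method of Segovia-Martín, Mazuelas & Liu (2025) has this form. Each source constrains the expectation of a weighted feature mapping, and the weights for training and testing samples are chosen using all the sources.

That work shows that the intersection has minimax risk no larger than any single source's set. Its generalization bound has an estimation term proportional to $B/\sqrt n$, where $B=\sup \mathrm p_{\rm te}/\sum_s\mathrm p_s$ and $n$ is the sample size per source. For $S$ identical sources $B=1/S$, which suggests a large gain. However, the weights then divide the features by $S$, so the parameter norm in the bound grows by the same factor. It remains unclear whether better weights or better sets could make the sample sizes add up.

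This paper shows that they cannot, and finds how many sources each set must use before they do. In the setting of Section 2, the main contributions are as follows.

1. We prove a lower bound for all intersections of per-source sets, whatever their shape, even if they depend on the instances of all the sources. For atomless marginals and $S\le m/\delta$, double-weighting with a suitable mixture of sources attains the bound up to an absolute constant (Theorems 3.1 and 3.2).
2. We characterize, for every shift and up to polylogarithmic factors, the accuracy of intersections in which each set uses $k$ sources (Theorem 4.1). Sets that use $\lceil\sqrt S\rceil$ sources always attain the pooled rate up to those factors.
3. For unshifted sources, we determine the optimal accuracy for all $n$, $S$, and $k$, up to constants that depend only on $m$ and $\delta$ (Theorem 4.3).

**Notation.** We write $[S]=\{1,\dots,S\}$ and $u_+=\max(u,0)$. For functions of $x$, the symbol $\mathbb E$ denotes expectation under $\mathrm p_{\rm te}(x)$, and $\mathbb E_s$ denotes expectation under $\mathrm p_s(x)$. The relation $\asymp$ is equality up to absolute constants. Logarithms are natural, and $T/0=\infty$ for $T>0$.

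## 2 Preliminaries

This section describes the setup, the class of methods studied, and the relation with existing results.

### 2.1 Problem setup

Labels take values in $\mathcal Y=\{-1,1\}$, and $R(\mathrm h)$ is the 0-1 risk of a randomized rule $\mathrm h$ under $\mathrm p_{\rm te}$. Source $s\in[S]$ provides $n_s\ge1$ i.i.d. samples $(x_{s,i},y_{s,i})$ from $\mathrm p_s(x)\mathrm p_{\rm te}(y|x)$, and the sources are independent. The marginals are known and the conditional is arbitrary. We denote by $\mathcal P$ the set of joint distributions with instance marginal $\mathrm p_{\rm te}(x)$.

No assumption is made on the supports. We define
$$N_s(x)=n_s\frac{\mathrm p_s(x)}{\mathrm p_{\rm te}(x)}$$
using the absolutely continuous part of $\mathrm p_s$. All weights and perturbations below are set to zero on a $\mathrm p_{\rm te}$-null set that carries the singular parts.

Throughout, $\delta\le1/8$, $1\le k\le S$, and
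$$L=\log\frac{2m}\delta,\qquad L_S=\log\frac{2mS}\delta .$$

### 2.2 Minimax risk classifiers with local uncertainty sets

A minimax risk classifier (MRC) for $\mathcal U\subseteq\mathcal P$ is a rule that minimizes the worst-case risk over $\mathcal U$. The minimum is denoted by $R(\mathcal U)$ (Mazuelas et al., 2023). For a feature mapping $\Phi:\mathcal X\times\mathcal Y\to[-1,1]^m$, let
$$R_{\boldsymbol\mu}=-\mathbb E_{\mathrm p_{\rm te}}\Phi^{\rm T}\boldsymbol\mu+\mathbb E\,\varphi(\boldsymbol\mu,x),\qquad \varphi(\boldsymbol\mu,x)=1+\max_{\emptyset\ne\mathcal C\subseteq\mathcal Y}\frac{\sum_{y\in\mathcal C}\Phi(x,y)^{\rm T}\boldsymbol\mu-1}{|\mathcal C|}.$$
The smallest minimax risk is $R^\infty=\inf_{\boldsymbol\mu}R_{\boldsymbol\mu}$. We use unweighted features here, so that the benchmark is the same for all methods.

**Local methods.** A method is *$k$-local* if its uncertainty set is
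$$\mathcal U=\bigcap_{A\subseteq[S],\ |A|\le k}\mathcal U_A,$$
where $\mathcal U_A\subseteq\mathcal P$ uses no labels other than those of the sources in $A$. Each $\mathcal U_A$ may depend in any measurable way on $\Phi$, the marginals, the instances of all the sources, and a shared random seed. It need not be convex.

The set (32) of Segovia-Martín et al. (2025) is 1-local for each fixed value of their hyperparameter $D$. This remains true when the weights come from their multi-source kernel mean matching. Every method is $S$-local.

**Accuracy.** A method has *accuracy* $\varepsilon$ if, for every conditional, with probability at least $1-\delta$,
$$\mathrm p_{\rm te}\in\mathcal U\quad\text{and}\quad R(\mathrm h)\le R_{\boldsymbol\mu}+\varepsilon\|\boldsymbol\mu\|_1\ \text{ for all }\boldsymbol\mu\text{ and all MRCs }\mathrm h\text{ for }\mathcal U.\tag{1}$$
A minimizer $\boldsymbol\mu^\infty$ of $R_{\boldsymbol\mu}$ gives the familiar bound $R^\infty+\varepsilon\|\boldsymbol\mu^\infty\|_1$. The requirement $\mathrm p_{\rm te}\in\mathcal U$ makes $R(\mathcal U)$ an upper bound for the risk, and our lower bounds rely on it.

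We denote by $\varepsilon_k$ the infimum of the accuracies of $k$-local methods, for the worst feature mapping with $m$ components.

**Rates.** For $K\ge1$, let $\Pi_K=\{\pi\in[0,1]^S:\sum_s\pi_s\le K\}$ and $N_\pi=\sum_s\pi_sN_s$. For $a>0$, define
$$\rho_K(a)=\inf_{\pi\in\Pi_K}\ \inf_{T>0}\Big\{\frac aT+\mathbb E\min\Big(1,\frac T{N_\pi}\Big)\Big\}.\tag{2}$$
The vector $\pi$ spends a budget of $K$ sources, and $T$ is the level at which weights are clipped. Thus $\rho_1$ is the rate of the best mixture and $\rho_S$ is the rate of the pooled sample. Rescaling $T$ and $\pi$ gives, for $c\ge1$,
$$\rho_K(ca)\le\sqrt c\,\rho_K(a),\qquad \rho_1(1)\le\rho_K(K).\tag{3}$$

### 2.3 Novelty with respect to existing results

Segovia-Martín et al. (2023; 2025) prove upper bounds only. Lower bounds for unrestricted estimators, such as that of Ma et al. (2022), do not capture the cost of intersecting, because those estimators can pool the data.

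The closest mathematical antecedent is Boolean. Formulas in disjunctive normal form of width $k$ have average sensitivity $O(k)$ (Boppana, 1997), while random formulas of width $O(\sqrt S)$ approximate the majority of $S$ bits (Talagrand, 1996; O'Donnell & Wimmer, 2007). Section 4 uses both ideas. It goes beyond them in treating arbitrary shifts and sample sizes, and in excluding a continuum of wrong distributions simultaneously. Appendix A discusses further prior work.

## 3 Uncertainty Sets Built from One Source at a Time

This section shows that the best mixture of sources is the limit for 1-local methods.

### 3.1 Double-weighting with a mixture of sources

For $\pi\in\Pi_1$ and $T>0$, let $v=\min(1,T/N_\pi)$ and
$$\alpha_s=\frac{\pi_sN_sv}T,\qquad \beta_s=\frac{\pi_sn_sv}T,\qquad \lambda_s=\frac{\pi_s}T\big(L_S+n_s\mathbb E_sv^2\big).$$
These weights satisfy $\alpha_s\mathrm p_{\rm te}=\beta_s\mathrm p_s$. Those of Segovia-Martín et al. (2025) correspond to the choice $\pi_s\propto n_s^{-1/2}$. As in that work, we take
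$$\mathcal U=\bigcap_s\Big\{\mathrm p\in\mathcal P:\Big\|\mathbb E_{\mathrm p}\alpha_s\Phi-\frac1{n_s}\sum_i\beta_s(x_{s,i})\Phi(x_{s,i},y_{s,i})\Big\|_\infty\le\lambda_s\Big\}.\tag{4}$$

**Theorem 3.1.** *The set (4) has accuracy $2(L_S/T+\mathbb Ev)$. Consequently, $\varepsilon_1\le2\rho_1(L_S)$.*

*Proof.* See Appendix B. ∎

### 3.2 Lower bound

**Theorem 3.2.** *If the marginals $\mathrm p_{\rm te},\mathrm p_1,\dots,\mathrm p_S$ are atomless and $S\le m/\delta$, then*
$$\tfrac1{400}\,\rho_1(L)\le\varepsilon_1\le3\,\rho_1(L).$$

*Proof.* See Appendix B. ∎

**Remarks.** Under these conditions, no change of weights, confidence vectors, or shape of the per-source sets improves on the optimized version of (4) by more than a constant.

If $n_s\le n$ for all $s$, Corollary 4.2 below gives $\rho_1(L)\ge\min(1/2,\sqrt{L/n})$ for every shift. Additional sources can therefore improve the coverage of the test distribution, but they cannot raise the effective sample size above order $n$.

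## 4 Uncertainty Sets Built from $k$ Sources at a Time

This section determines how quickly that limitation disappears as the sets use more sources.

### 4.1 Bounds for general shifts

Define
$$r_k=\rho_S(1)+\frac{\rho_{k^2}(k^2)}k=\rho_S(1)+\inf_{\pi\in\Pi_{k^2}}\inf_{T>0}\Big\{\frac1T+\mathbb E\min\Big(\frac1k,\frac T{N_\pi}\Big)\Big\}.\tag{5}$$

**Theorem 4.1.** *For all marginals, sample sizes, and $k\in[S]$,*
$$\frac{r_k}{80\log(2S)}\le\varepsilon_k\le160\,L_S^{3/2}\,r_k .$$

*Proof.* See Appendix C. ∎

**The square law.** The first term in (5) is the pooled rate, and the second is the price of locality. In the second term, the budget is $k^2$ sources, and a poorly covered region costs only $1/k$ times its probability. If $k^2\ge S$, then (3) gives $r_k\le2\rho_S(1)$.

**The construction.** Intersecting the usual confidence sets of pooled groups of $k$ sources is not how the upper bound is obtained. We expand an exponential statistic of the whole sample into nonnegative terms that each involve at most $k$ sources. Each term is compared with its own random threshold. A wrong distribution is very unlikely to violate any particular comparison, but very likely to violate some comparison.

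### 4.2 Bounds for specific shifts

**Corollary 4.2.** *If $n_s\le n$ for all $s$, then $\rho_K(a)\ge\min(1/2,\sqrt{a/(Kn)})$. If moreover $n_s=n$ and $\mathrm p_{\rm te}=\frac1S\sum_s\mathrm p_s$, then*
$$\rho_K(a)\asymp\min\big(1,\sqrt{a/(Kn)}\big)\ \text{ for }K\le S,\qquad r_k\asymp\frac1{\sqrt{n\min(k^2,S)}}.$$

*Proof.* For $\pi\in\Pi_K$ we have $\mathbb EN_\pi\le Kn$, so $N_\pi\le2Kn$ with probability at least $1/2$. The expression in (2) is then at least $a/T+\frac12\min(1,T/(2Kn))$, which gives the lower bound. In the second case, $\pi_s=K/S$ gives $N_\pi=Kn$, and hence $\rho_K(a)\le\min(1,2\sqrt{a/(Kn)})$. The formula for $r_k$ follows, using $r_k\le2\rho_S(1)$ when $k^2\ge S$. ∎

The second case includes identical sources and sources with disjoint supports. For identical sources, we can also determine the logarithmic dependence on $S$.

**Theorem 4.3.** *Let $\mathrm p_s=\mathrm p_{\rm te}$ and $n_s=n$ for all $s$, and let $\omega=\log(1+S/k^2)$. There is a constant $C$, depending only on $m/\delta$, such that*
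$$\frac1{25\,k\sqrt{n\min(n,\omega)}}\le\varepsilon_k\le\frac C{k\sqrt{n\min(n,\omega)}} .$$

*Proof.* See Appendix C. ∎

For fixed $m,\delta$ and $n\ge\log(1+S)$, the effective number of sources is therefore of order $k^2\log(1+S/k^2)$. This is of order $S$ exactly when $k$ is at least of order $\sqrt S$. The theorem also shows that $\varepsilon_k\ge1/(25kn)$ for every $S$. With $k$ and $n$ fixed, no $k$-local method is consistent as the number of sources grows.

## 5 Conclusion

Under the conditions of Theorem 3.2, per-source uncertainty sets are worth the best mixture of the sources, and double-weighting attains that limit. Sets that use $k$ sources are governed by a budget of $k^2$.

The results concern covariate shift with known marginals and sets that contain the test distribution with high probability. For general shifts and $k>1$, a polylogarithmic gap remains. The sets constructed in Section 4 can be nonconvex and exponentially many, so they establish a statistical limit and are not an efficient algorithm.

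## A Prior Work

**Weighting.** Dividing by a mixture of source densities is the balance heuristic of Veach & Guibas (1995). Ma et al. (2022) prove instance-wise optimality of a truncated estimator for a single logging policy, through a convex program similar to (2). Harding et al. (2026) give minimax bounds for unrestricted learners with several sources.

**Intersections of uncertainty sets.** Rychener et al. (2024) give algorithms and guarantees for intersections of Wasserstein balls, and Şen et al. (2026) treat more general intersections. We know of no earlier lower bound that covers all such methods under a given shift.

**Limited aggregation.** Meir et al. (2019) show that local decision rules limit distributed uniformity testing. With two states and two actions, de Oliveira et al. (2021) show that using the best single source is optimal when the correlations among sources are unknown. Theorem 3.2 reaches a related conclusion for independent sources.

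**Random thresholds.** Lemma C.2 combines e-values (Vovk & Wang, 2021) with exponential thresholds of the kind used by Li & El Gamal (2018). It plays the role of Talagrand's random formula.

## B Proofs for Section 3

We repeatedly use that $e^u\le1+u+u^2$ for $|u|\le1$. Hence a random variable with $|\xi|\le1$ satisfies
$$\mathbb E e^{\xi-\mathbb E\xi}\le e^{\mathbb E\xi^2}.\tag{6}$$
For $\Delta:\mathcal X\to[0,1]$, we write $I_s(\Delta)=n_s\mathbb E_s\Delta^2=\mathbb EN_s\Delta^2$.

**Lemma B.1.** *Let $\mathrm p_{\rm te}\in\mathcal U\subseteq\mathcal P$.*

*(a) If $\|\mathbb E_{\mathrm p}\Phi-\mathbb E_{\mathrm p_{\rm te}}\Phi\|_\infty\le\varepsilon$ for all $\mathrm p\in\mathcal U$, then (1) holds.*

*(b) Suppose that a component of $\Phi$ is $yb(x)$, with $b(x)\in\{-1,1\}$. Let $\mathrm q_t\in\mathcal P$ have conditional $(1+t\,yb(x)\Delta(x))/2$. If $\mathrm p_{\rm te}=\mathrm q_1$, $\varepsilon<\mathbb E\Delta$, and (1) holds, then $\mathrm q_0\notin\mathcal U$ and $\mathrm q_{-1}\notin\mathcal U$.*

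*Proof.* (a) The function $\mathrm h_{\boldsymbol\mu}(y|x)=(\Phi^{\rm T}\boldsymbol\mu-\varphi(\boldsymbol\mu,x)+1)_+$ is a classification rule (Segovia-Martín et al., 2025, Appendix C). Its loss is at most $\varphi-\Phi^{\rm T}\boldsymbol\mu$. Its risk under every $\mathrm p\in\mathcal U$ is therefore at most $R_{\boldsymbol\mu}+\varepsilon\|\boldsymbol\mu\|_1$. This bounds $R(\mathcal U)$, and thus the risk of every MRC.

(b) Let $\boldsymbol\mu$ equal $1/2$ in that component and zero elsewhere. Then $\varphi=1/2$ and $R_{\boldsymbol\mu}=(1-\mathbb E\Delta)/2$. Every rule has risk $1/2$ under $\mathrm q_0=(\mathrm q_1+\mathrm q_{-1})/2$. If $\mathcal U$ contained $\mathrm q_0$ or $\mathrm q_{-1}$, the uniform rule would therefore be an MRC. Its risk is $1/2>R_{\boldsymbol\mu}+\varepsilon/2$, contradicting (1). ∎

**Lemma B.2.** *For every integer $K\ge1$ and $a>0$, there is $v:\mathcal X\to[0,1]$ such that $\mathbb Ev\ge\rho_K(a)/2$, $\mathbb Ev>0$, and any $K$ or fewer of the numbers $I_s(v)$ sum to at most $2a$.*

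*Proof.* Let $\psi(u)=1-u/2$ for $u\le1$ and $\psi(u)=1/(2u)$ for $u\ge1$. This function is continuously differentiable, with $\psi'(u)=-\frac12\min(1,1/u)^2$. It lies between $\frac12\min(1,1/u)$ and $\min(1,1/u)$.

The function $H(T)=\min_{\pi\in\Pi_K}\mathbb E\psi(N_\pi/T)$ is continuous, positive, nondecreasing, and at most one. We can thus choose $T$ with $TH(T)=a$. Let $\pi^*$ be a minimizer and $v=\min(1,T/N_{\pi^*})$. Then
$$a/T\le\mathbb Ev\le2a/T,$$
so $\rho_K(a)\le a/T+\mathbb Ev\le2\mathbb Ev$.

The $N_s$ are integrable and $\psi'$ is bounded, so we may differentiate under the expectation. First-order optimality gives, for every $\pi\in\Pi_K$,
$$\sum_s\pi_sI_s(v)=\mathbb EN_\pi v^2\le\mathbb EN_{\pi^*}v^2\le T\,\mathbb Ev\le2a .$$
Taking $\pi$ to be an indicator vector completes the proof. ∎

***Proof of Theorem 3.1.*** Apply (6) to the variables $\pm v(x_{s,i})\Phi^{(j)}(x_{s,i},y_{s,i})$. By Markov's inequality, each of the $2mS$ one-sided constraints in (4) fails at $\mathrm p_{\rm te}$ with probability at most $e^{-L_S}$. Hence $\mathrm p_{\rm te}\in\mathcal U$ with probability at least $1-\delta$.

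On this event, every $\mathrm p\in\mathcal U$ satisfies
$$\|\mathbb E_{\mathrm p}\Phi-\mathbb E_{\mathrm p_{\rm te}}\Phi\|_\infty\le2\sum_s\lambda_s+2\mathbb E\Big(1-\sum_s\alpha_s\Big)\le\frac{2L_S}T+2\mathbb E\Big(\frac{N_\pi v^2}T+1-\frac{N_\pi v}T\Big).$$
The last integrand equals $v$, both when $N_\pi\ge T$ and when $N_\pi<T$. The result follows from Lemma B.1(a). ∎

***Proof of Theorem 3.2.*** Since $L_S\le2L$, the upper bound follows from Theorem 3.1 and (3).

*The instances.* Take $v$ from Lemma B.2 with $K=1$ and $a=L$, and let $\kappa=1/160$. Choose a finitely-valued $\Delta$ with $0\le\Delta\le\kappa v$ and $\mathbb E\Delta\ge\frac45\kappa\mathbb Ev$. Then
$$\mathbb E\Delta\ge\rho_1(L)/400,\qquad I_s(\Delta)\le2\kappa^2L .$$
Lyapunov's convexity theorem states that a finite atomless vector measure has convex range. We can therefore split each level set of $\Delta$ into $2^m$ parts that have equal mass under each of the $S+1$ marginals. This defines $b:\mathcal X\to\{-1,1\}^m$ that is uniform given $\Delta(x)$ under every marginal.

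Let $\Phi(x,y)=yb(x)$. Let $\mathbb P_j$ be the law of the data and seed when the conditional is $(1+yb_j\Delta)/2$. Let $\mathbb P_0$ be the law for uniform labels, and let $\bar{\mathbb P}=\frac1m\sum_{j=1}^m\mathbb P_j$.

Suppose that a 1-local method has accuracy $\varepsilon<\mathbb E\Delta$, and absorb $\mathcal U_\emptyset$ into one of the other sets. By (1) and Lemma B.1(b), the event $F=\{\mathrm q_0\notin\mathcal U\}$ satisfies
$$\mathbb P_0(F)\le\delta,\qquad\bar{\mathbb P}(F)\ge7/8 .\tag{7}$$

*Likelihood ratios.* Consider the instances of all the sources, the seed, and the labels of source $s$. Their likelihood ratio between $\bar{\mathbb P}$ and $\mathbb P_0$ is
$$\bar\Lambda_s=\frac1m\sum_j\Lambda_{s,j},\qquad\Lambda_{s,j}=\prod_i\big(1+y_{s,i}b_j(x_{s,i})\Delta(x_{s,i})\big).$$
Under $\mathbb P_0$ and given the values $\Delta(x_{s,i})$, the variables $\Lambda_{s,j}$, $j\in[m]$, are i.i.d. with mean one. Moreover, $(z-1)^4\le z^4-4z+3$ for $z\ge0$, and $\mathbb E_{\mathbb P_0}\Lambda_{s,1}^4\le e^{7I_s(\Delta)}$. Therefore
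$$\mathbb E_{\mathbb P_0}(\bar\Lambda_s-1)^4\le\frac3{m^2}\mathbb E_{\mathbb P_0}(\Lambda_{s,1}-1)^4\le\frac3{m^2}\big(e^{14\kappa^2L}-1\big)\le\frac{42\kappa^2e^L}{m^2},$$
where the last step uses convexity of the exponential.

Let $Q=1/(4\delta)\ge2$. For $z>Q$ we have $z\le Q(z-1)^4/(Q-1)^4\le8(z-1)^4/Q^2$. Since $mQ=e^L/8$ and $S\le e^L/2$,
$$\sum_s\bar{\mathbb P}(\bar\Lambda_s>Q)=\sum_s\mathbb E_{\mathbb P_0}\big[\bar\Lambda_s\mathbf 1\{\bar\Lambda_s>Q\}\big]\le\frac{336\,S\kappa^2e^L}{(mQ)^2}\le10752\,\kappa^2=0.42 .$$

*Locality.* Condition on the instances and the seed, whose law is the same under all the hypotheses. Under $\mathbb P_0$, the events $F_s=\{\mathrm q_0\notin\mathcal U_{\{s\}}\}$ are conditionally independent. Denote their conditional probabilities by $\delta_s$. Then
$$1-\prod_s(1-\delta_s)\ge(1-e^{-1})\min\Big(1,\sum_s\delta_s\Big),$$
so the expectation of $\min(1,\sum_s\delta_s)$ is at most $\delta/(1-e^{-1})$.

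Under $\bar{\mathbb P}$, the event $F_s\cap\{\bar\Lambda_s\le Q\}$ has conditional probability at most $Q\delta_s$. The union of these events has conditional probability at most $Q\min(1,\sum_s\delta_s)$. Hence
$$\bar{\mathbb P}(F)\le0.42+\frac{Q\delta}{1-e^{-1}}<0.82,$$
which contradicts (7). Thus $\varepsilon_1\ge\mathbb E\Delta$. ∎

## C Proofs for Section 4

### C.1 Lower bounds

Take $\Phi(x,y)=y$, padded with zero components. Let $0\le\Delta\le1/2$, and let $\mathrm q_t$ be as in Lemma B.1(b) with $b=1$, for $t\in[-1,1]$. The score of source $s$ at $t$ is
$$\ell_s=\sum_i\frac{y_{s,i}\Delta(x_{s,i})}{1+t\,y_{s,i}\Delta(x_{s,i})}.$$
Given the instances, each summand has mean zero, absolute value at most $2\Delta(x_{s,i})$, and second moment at most $\frac43\Delta(x_{s,i})^2$.

**Lemma C.1.** *If there is $z\ge0$ such that, for every $t\in[-1,1]$,*
$$2kz+\frac12\Big(\sum_s\mathbb E_{\mathrm q_t}(|\ell_s|-z)_+^2\Big)^{1/2}\le\frac14,\tag{8}$$
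*then $\varepsilon_k\ge\mathbb E\Delta$.*

*Proof.* Suppose that a $k$-local method has accuracy $\varepsilon<\mathbb E\Delta$. Let $f=\mathbf 1\{\mathrm q_{-1}\notin\mathcal U\}$ and $F(t)=\mathbb E_{\mathrm q_t}f$. By (1) and Lemma B.1(b), $F(-1)\le\delta$ and $F(1)\ge1-\delta$. It suffices to show that $F'(t)$ is at most the left side of (8), since then $F(1)-F(-1)\le1/2<1-2\delta$.

Condition on the instances and the seed. The derivative $F'(t)$ is the expectation of $\sum_s\mathrm{Cov}(\ell_s,f)$, where the covariances are conditional. Write $\ell_s=a_s+d_s$, with $a_s$ the projection of $\ell_s$ onto $[-z,z]$.

Let $a_s'$ and $f^{(s)}$ be the values obtained after resampling the labels of source $s$. By exchangeability,
$$\mathrm{Cov}(a_s,f)=\tfrac12\mathbb E\big[(a_s-a_s')(f-f^{(s)})\big]=\mathbb E\big[(a_s-a_s')\mathbf 1\{f=1,f^{(s)}=0\}\big].$$
If $f=1$, some $\mathcal U_A$ with $|A|\le k$ excludes $\mathrm q_{-1}$. Then $f^{(s)}=1$ for all $s\notin A$, so at most $k$ of the indicators are nonzero. It follows that $\sum_s\mathrm{Cov}(a_s,f)\le2kz$.

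The $d_s$ are conditionally independent and $\mathrm{Var}(f)\le1/4$. Therefore $\mathrm{Cov}(\sum_sd_s,f)\le\frac12(\sum_s\mathbb Ed_s^2)^{1/2}$. Since $|d_s|=(|\ell_s|-z)_+$, averaging with Jensen's inequality gives the claim. ∎

***Proof of the lower bound in Theorem 4.1.*** Let $\kappa=1/(20\log(2S))$.

First, take $\Delta=\kappa v$, with $v$ from Lemma B.2 for $K=S$ and $a=1$. For $z=0$, the left side of (8) is at most $\frac12\sqrt{8/3}\,\kappa<1/4$. Hence $\varepsilon_k\ge\kappa\rho_S(1)/2$.

Second, take $\Delta=\kappa v/k$, with $v$ from Lemma B.2 for $K=a=k^2$. The $\min(k^2,S)$ largest values $I_s(\Delta)$ sum to at most $2\kappa^2$. Those sources contribute at most $8\kappa^2/3$ to the sum in (8).

Every other source has $I_s(\Delta)\le2\kappa^2/k^2$. With $\gamma=k/(2\kappa)$, the summands of $\gamma\ell_s$ are bounded by one, and (6) gives $\mathbb E_{\mathrm q_t}e^{\gamma|\ell_s|}\le2e^{2/3}\le4$. Take $z=(\log S)/\gamma$. Since $u_+^2\le e^u$, each such source contributes at most
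$$\frac{4e^{-\gamma z}}{\gamma^2}\le\frac{16\kappa^2}S .$$
The left side of (8) is thus at most $\kappa(4\log S+2.2)\le4\kappa\log(2S)<1/4$. Hence $\varepsilon_k\ge\kappa\rho_{k^2}(k^2)/(2k)$.

Averaging the two bounds gives $\varepsilon_k\ge\kappa r_k/4$. ∎

***Proof of the lower bound in Theorem 4.3.*** Take the constant $\Delta=1/(25k\sqrt{n\min(n,\omega)})$. It is below $1/2$ because $k^2\omega\ge\log2$.

If $\omega\ge n$, choose $z=2n\Delta$. Then $|\ell_s|\le z$, and the left side of (8) equals $4/25$.

If $\omega<n$, note that each summand of $\ell_s$ lies in an interval of length at most $8\Delta/3$. Hoeffding's inequality gives $\mathbb P(|\ell_s|>u)\le2e^{-u^2/(2\sigma^2)}$, with $\sigma=\frac43\Delta\sqrt n$. Integrating the tail yields
$$\mathbb E_{\mathrm q_t}(|\ell_s|-z)_+^2\le4\sigma^2e^{-z^2/(2\sigma^2)} .$$
Choose $z=\sigma\sqrt{2\omega}$. Since $u/(1+u)\le\log(1+u)$, we have $Se^{-\omega}\le k^2\omega$. The left side of (8) is then at most $(2\sqrt2+1)k\sigma\sqrt\omega<1/4$.

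In both cases, Lemma C.1 applies. ∎

### C.2 Upper bounds

**Lemma C.2.** *For $|A|\le k$ and $\mathrm p\in\mathcal P$, let $e_A(\mathrm p)\ge0$ be a statistic of the sources in $A$. Suppose that $\sum_A\mathbb E\,e_A(\mathrm p)\le1$ whenever the test distribution is $\mathrm p$. Let $\eta>0$, let $\Gamma_A$ be independent standard exponential variables, and define*
$$\mathcal U_A=\{\mathrm p\in\mathcal P:\eta\,e_A(\mathrm p)\le\Gamma_A\}.$$
*Then $\mathrm p_{\rm te}\in\bigcap_A\mathcal U_A$ with probability at least $1-\eta$. Moreover, fixed numbers $e_A\ge0$ satisfy all the inequalities $\eta e_A\le\Gamma_A$ with probability $\exp(-\eta\sum_Ae_A)$.*

*Proof.* The first claim follows from $\mathbb P(\Gamma_A<u)\le u$ and a union bound. The second follows from independence. ∎

***Proof of the upper bound in Theorem 4.1.*** If $k<17L_S$, then Theorem 3.1 and (3) give
$$\varepsilon_k\le\varepsilon_1\le2\sqrt{L_S}\,\rho_1(1)\le2\sqrt{L_S}\,k\,r_k\le34L_S^{3/2}r_k .$$
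Assume from now on that $k\ge17L_S$, and note that $L_S\ge\log16$.

*Weights.* Fix $r>r_k$ and let $N=\sum_sN_s$. By (5), there are $T_0,T>0$ and $\pi\in\Pi_{k^2}$ such that
$$\frac1{T_0}+\mathbb E\min\Big(1,\frac{T_0}N\Big)\le r,\qquad\frac1T+\mathbb E\min\Big(\frac1k,\frac T{N_\pi}\Big)\le r .$$
The region $\mathcal G=\{N_\pi<kT\}$ has test probability at most $kr$. Define
$$w_s=\begin{cases}\pi_s/N_\pi&\text{outside }\mathcal G,\\ 1/\max(N,T_0)&\text{on }\mathcal G,\end{cases}\qquad\alpha_s=N_sw_s,\qquad\alpha=\sum_s\alpha_s .$$
These are double weights with $\beta_s=n_sw_s$. They satisfy $0\le w_s\le r$, $\alpha\le1$, and $\mathbb E(1-\alpha)\le\mathrm p_{\rm te}(N<T_0)\le r$.

Let $\sigma_s^2=\mathbb EN_sw_s^2$ and $\tilde\sigma_s^2=\mathbb E[N_sw_s^2\mathbf 1_{\mathcal G^c}]$. Then
$$\sum_{s:\pi_s>0}\frac{\tilde\sigma_s^2}{\pi_s}=\mathbb E\frac{\mathbf 1_{\mathcal G^c}}{N_\pi}\le r^2,\qquad\sum_s(\sigma_s^2-\tilde\sigma_s^2)\le\mathbb E\frac1{\max(N,T_0)}\le r^2 .$$
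Therefore $\sum_s\sigma_s^2\le2r^2$. By the Cauchy–Schwarz inequality, $\sum_s\tilde\sigma_s\le kr$.

Set
$$c=\sqrt{2\log(2S)},\qquad\lambda_s=c\,\tilde\sigma_s+\mathbb E[\alpha_s\mathbf 1_{\mathcal G}],\qquad\gamma=\frac1{8cr}.$$
Then $\gamma\sum_s\lambda_s\le k/4$ and $\gamma^2\sum_s\sigma_s^2\le1/32$.

*The uncertainty set.* Fix one of the $2m$ functions $g=(1\pm\Phi^{(j)})/2$, which take values in $[0,1]$. Define
$$X_s(\mathrm p)=\sum_iw_s(x_{s,i})g(x_{s,i},y_{s,i})-\mathbb E_{\mathrm p}\alpha_sg,\qquad u_s(\mathrm p)=\gamma\big(X_s(\mathrm p)+\lambda_s\big)_+ .$$
When the test distribution is $\mathrm p$, the $X_s(\mathrm p)$ are independent and centered. By (6), they satisfy $\mathbb Ee^{\pm\gamma X_s}\le e^{\gamma^2\sigma_s^2}$.

The contribution of $\mathcal G$ to $X_s$ is at least $-\mathbb E[\alpha_s\mathbf 1_{\mathcal G}]$. The rest is a centered sum of independent nonnegative variables whose second moments sum to at most $\tilde\sigma_s^2$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, Chernoff's bound gives
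$$\mathbb P(X_s<-\lambda_s)\le e^{-c^2/2}=\frac1{2S}.$$
Consequently,
$$\prod_s\mathbb Ee^{u_s}\le\prod_s\Big(e^{\gamma\lambda_s+\gamma^2\sigma_s^2}+\frac1{2S}\Big)\le e^W,\qquad W=1+\gamma\sum_s\lambda_s .$$
Since $\prod_se^{u_s}=\sum_{A\subseteq[S]}\prod_{s\in A}(e^{u_s}-1)$, Lemma C.2 applies to
$$e_A=e^{-W}\prod_{s\in A}(e^{u_s}-1),\qquad|A|\le k .$$
We take $\eta=\delta/(6m)$, and let $\mathcal U$ be the intersection of the resulting sets over all $g$. This method is $k$-local.

*Simultaneous exclusion.* Let $V=\lceil W+2L_S+4\rceil$. Then $V\le k/4+2L_S+6\le k/2$ and $e^{V-W}\ge6S^2/\eta^2$.

Consider a fixed vector $u\ge0$ with $\sum_su_s=V$. Let $\mathbf A$ be a random set that contains each $s$ independently with probability $1-e^{-u_s}\le u_s$. Its expected size is at most $k/2$. By Markov's inequality,
$$\sum_{|A|\le k}\prod_{s\in A}(e^{u_s}-1)=e^V\,\mathbb P(|\mathbf A|\le k)\ge\frac{e^V}2 .$$
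By Lemma C.2, this vector satisfies all the constraints with probability at most $\exp(-3S^2/\eta)$.

There are at most $2^{S(V+1)}\le e^{2S^2}$ such vectors whose coordinates are multiples of $1/S$. With probability at least $1-\eta$ over the thresholds, all of them violate some constraint.

Every vector $u\ge0$ with $\sum_su_s\ge V+1$ dominates one of these grid vectors, and each $e_A$ is nondecreasing in $u$. On the same event, every $\mathrm p\in\mathcal U$ therefore satisfies $\sum_su_s(\mathrm p)<V+1$. This implies
$$\gamma\sum_sX_s(\mathrm p)\le2L_S+7 .\tag{9}$$

*Accuracy.* By Chernoff's bound, with probability at least $1-\eta$,
$$-\gamma\sum_sX_s(\mathrm p_{\rm te})\le\log(1/\eta)+\tfrac1{32}\le L_S+2 .$$
Adding this to (9) gives $\mathbb E_{\mathrm p_{\rm te}}\alpha g-\mathbb E_{\mathrm p}\alpha g\le7L_S/\gamma$. Removing the weight $\alpha$ costs at most $r$.

There are three exceptional events for each $g$, with total probability at most $6m\eta=\delta$. Outside them, $\mathrm p_{\rm te}\in\mathcal U$ and every $\mathrm p\in\mathcal U$ satisfies
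$$\|\mathbb E_{\mathrm p}\Phi-\mathbb E_{\mathrm p_{\rm te}}\Phi\|_\infty\le(112\,cL_S+2)\,r\le160L_S^{3/2}r .$$
Apply Lemma B.1(a) and let $r$ decrease to $r_k$. ∎

***Proof of the upper bound in Theorem 4.3.*** Let
$$\eta=\frac\delta{20m},\qquad\gamma^2=\min\Big(\frac14,\ \frac{\log(1+\eta S/k^2)}n\Big),\qquad\varepsilon=\frac{2\log(2/\eta^2)}{nk\gamma}.$$
By concavity of the logarithm, $\gamma^2\ge\frac\eta4\min(1,\omega/n)$. Thus $\varepsilon$ has the claimed size.

For each of the $2m$ functions $g=\pm\Phi^{(j)}$ and $\theta\in[-1,1]$, define
$$Z_s(\theta)=\prod_i\big(1+\gamma(g(x_{s,i},y_{s,i})-\theta)\big),\qquad e_A(\theta)=\binom Sk^{-1}\prod_{s\in A}Z_s(\theta)\quad\text{for }|A|=k .$$
These statistics are nonnegative and nonincreasing in $\theta$. Their expectations sum to one when $\theta$ is the true mean of $g$. Apply Lemma C.2 to $e_A(\mathbb E_{\mathrm p}g)$, with $e_A=0$ for $|A|<k$, and intersect over $g$.

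Fix $g$ and let $\theta_0=\mathbb E_{\mathrm p_{\rm te}}g-\varepsilon$. We show that all $\mathrm p$ with $\mathbb E_{\mathrm p}g\le\theta_0$ are excluded with probability at least $1-9\eta$. We may assume $\theta_0\ge-1$, so that $\gamma\varepsilon\le1$.

The sum $Y=\sum_Ae_A(\theta_0)$ has mean
$$\mathbb EY=(1+\gamma\varepsilon)^{nk}\ge e^{nk\gamma\varepsilon/2}=2/\eta^2 .$$
Moreover, $\mathbb EZ_s(\theta_0)^2/(\mathbb EZ_s(\theta_0))^2\le e^{n\gamma^2}\le1+\eta S/k^2$.

Let $A,A'$ be independent uniform $k$-subsets of $[S]$. Any fixed set $J$ lies in $A'$ with probability at most $(k/S)^{|J|}$. Expanding over the subsets of $A$ gives
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\mathbb E\Big(1+\frac{\eta S}{k^2}\Big)^{|A\cap A'|}\le\Big(1+\frac\eta k\Big)^k\le1+2\eta .$$
By Chebyshev's inequality, $Y\ge1/\eta^2$ with probability at least $1-8\eta$. Given such data, Lemma C.2 shows that $\theta_0$ satisfies all the constraints with probability at most $e^{-1/\eta}\le\eta$. By monotonicity, a violation at $\theta_0$ excludes all smaller means as well.

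Including the event $\mathrm p_{\rm te}\notin\mathcal U$, the total failure probability is at most $2m\cdot10\eta=\delta$. The result follows from Lemma B.1(a). ∎
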